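\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}

\begin{document}
\title{Multiplying Clustered Boolean Matrices on the Congested Clique
without Constructing a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiplying Clustered Boolean Matrices}
\institute{}
\maketitle

\begin{abstract}
Let $A$ and $B$ be $n\times n$ Boolean matrices, and let $M$ be the
smaller of the costs of minimum spanning trees of the rows of $A$ and
of the columns of $B$ under the Hamming distance. Lingas showed that,
with high probability, the Boolean product $AB$ can be computed in
$\tilde{O}(\sqrt{M/n+1})$ rounds on the congested clique with $n$
nodes. We give a short, self-contained proof of this theorem by means
of a deterministic protocol that uses $O(1+\sqrt{M/n}\,\log n)$ rounds.
The protocol constructs no spanning tree, estimates no distances, and
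calls no routing scheme. It does rely on the unlimited local
computation allowed by the model, since the nodes decode linear
fingerprints by an exponential-time search.
\keywords{Boolean matrix product \and Hamming space \and minimum
spanning tree (MST) \and linear fingerprint \and congested clique}
\end{abstract}

\section{Introduction}

The congested clique, which goes back to Lotker \emph{et al.}
\cite{LPPP05}, is a model of distributed computing that charges only
for communication. It has $n$ nodes working in synchronous rounds. A
round lets every node send a separate message of $O(\log n)$ bits to
every other node, and local computation is unlimited. The complexity of
a protocol is its number of rounds.

In the matrix multiplication problem, node $i$ is given the $i$-th rows
of two $n\times n$ matrices $A$ and $B$, and has to learn the $i$-th
row of $AB$. Censor-Hillel \emph{et al.} \cite{CK19} solved it for
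Boolean matrices in $O(n^{1-2/\omega+\epsilon})$ rounds for any fixed
$\epsilon>0$, where $\omega$ is the matrix multiplication exponent. If
one of the matrices has only $m$ nonzero entries, then
$O((m/n)^{1/3}+1)$ rounds suffice \cite{CLT20}.

Dense matrices can be easy as well, provided that they are clustered.
Let $M$ be the smaller of the costs of minimum spanning trees (MSTs) of
the rows of $A$ and of the columns of $B$ under the Hamming distance.
Bj\"orklund and Lingas \cite{BL01} computed the Boolean product
sequentially in randomized time $\tilde{O}(n(n+M))$; see
\cite{GL03,KLP25} for later developments. Lingas
\cite[Theorem~3]{Lin24} then proved that on the congested clique
$\tilde{O}(\sqrt{M/n+1})$ rounds suffice with high probability. His
protocol first builds an approximate MST by the randomized dimension
reduction of \cite{KOR00}. It then cuts a traversal of the tree into
parts of balanced cost, and delivers the differences between
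consecutive rows through intermediate nodes, using two extensions of
Lenzen's routing theorem \cite{Len13}. The bounds given for its steps
add up to $O(\log^3 n+\sqrt{M/n+1}\,\log n)$ rounds.

We prove Lingas's theorem without these tools, and with the
deterministic bound $O(1+\sqrt{M/n}\,\log n)$ (see
Theorem~\ref{theo: main} in Section~4). Spanning trees occur only in the
analysis, through two observations. First, few matrices have a cheap
MST, so a short linear fingerprint identifies such a matrix. Second, if
we split the \emph{coordinates} of the rows into blocks, then the MST
costs of the blocks add up to at most the MST cost of the whole matrix.
Hence, we can try to recover each block from its fingerprint and just
halve the few blocks for which this fails. The price is exponential
local computation. The model and the theorem permit it, but the
protocol of \cite{Lin24} does not need it.

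The fingerprint technique is not new. Montealegre \emph{et al.}
\cite[Lemma~2 and Theorem~2]{MPRT17} reconstruct a graph from any small
family on the congested clique by fixing an injective fingerprint
through a union bound, decoding it exhaustively, and letting each node
check its own row. We follow this pattern, and prove the version that
we need. Adding up linear fingerprints computed by different parties is
an idea of K\"orner and Marton \cite{KM79}, and describing a matrix by
the differences along a tree is the basis of \cite{BL01}. Assigning
products of blocks to groups of nodes is standard (cf.\
\cite{CK19,CLT20}). Reconstruction of the whole matrix would give only
$O(M/n+1)$ rounds. What we add is the halving scheme, in which the
fingerprint length is proportional to the current number of blocks.
This one rule balances the load, yields the square root, and makes any
knowledge of $M$ unnecessary.

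Section~2 fixes the notation. Section~3 provides the fingerprints, and
Section~4 contains the protocol and its analysis.

\section{Preliminaries}

We assume $n\ge 2$, identify the nodes with $[n]=\{1,\dots,n\}$, and
put $L=\lceil\log_2 n\rceil$. The notation $\tilde{O}(\cdot)$ hides
factors polylogarithmic in $n$. All matrices are $n\times n$ with
entries in $\{0,1\}$. We write $XY$ for the Boolean product,
$X\oplus Y$ for the entrywise sum modulo~2, and $X^{\top}$ for the
transpose. A matrix $X$ stored one row per node is transposed in one
round, in which each node $i$ sends $X_{ik}$ to each node $k$.

The \emph{Hamming distance} of two rows is the number of columns in
which they differ. Given a matrix $X$, the \emph{cost} of a tree on the
vertex set $[n]$ is the sum, over its edges $\{i,j\}$, of the Hamming
distances of the rows $i$ and $j$ of $X$. A tree of the least cost is
an \emph{MST of the rows of} $X$, and its cost is denoted by $\mu(X)$.
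Thus, $M=\min\{\mu(A),\mu(B^{\top})\}$.

A \emph{block} is a nonempty set $K\subseteq[n]$. By $A_K$ we denote
the matrix $A$ with all columns outside $K$ replaced by zeros. If some
blocks $K$ partition $[n]$, then $AB$ is the entrywise OR of the
products $A_KB$.

\section{Linear Fingerprints of Clustered Matrices}

For a positive integer $t$, let $\mathcal{F}_t$ be the set of all
matrices $X$ with $\mu(X)\le nt$.

\begin{lemma}\label{lem: finger}
For every positive integer $t$, there is a map
$H_t:\{0,1\}^{n\times n}\to\{0,1\}^{8ntL}$ that is linear over $GF(2)$
and injective on $\mathcal{F}_t$.
\end{lemma}
\begin{proof}
Let $X\in\mathcal{F}_t$, and root an MST of its rows at vertex $1$. The
matrix $X$ is determined by its first row, the parents of the vertices
$2,\dots,n$, and the list of all pairs $(i,k)$ such that row $i$
differs from its parent row in column $k$. There are at most $nt$ such
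pairs, and we pad the list to length $nt$ with the dummy pair $(1,1)$.
This description has $n+(n-1)L+2ntL\le 4ntL$ bits, so
$|\mathcal{F}_t|\le 2^{4ntL}$.

Choose a linear map $H$ into $\{0,1\}^{8ntL}$ uniformly at random. If
$X\ne Y$, then $H(X\oplus Y)$ is uniformly distributed, so $H(X)=H(Y)$
has probability $2^{-8ntL}$. As $\mathcal{F}_t$ contains fewer than
$2^{8ntL}$ pairs of distinct matrices, some choice of $H$ separates all
of them.
\qed
\end{proof}

From now on, $H_t$ is the lexicographically first such map. It depends
only on $n$ and $t$, so each node can find it without communication or
randomness. We call $H_t(X)$ the \emph{fingerprint} of $X$, and view it
as a sequence of $n$ \emph{pieces} of $8tL$ bits each.

\section{Boolean Product of Clustered Matrices on the Congested Clique}

The protocol works in phases. All nodes keep the same list of the
blocks $K$ for which $A_KB$ is still to be computed. In a phase with
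$t$ blocks, each block is given to a team of about $n/t$ nodes. The
team obtains the fingerprint of $A_K$, guesses $A_K$ from it, and
multiplies the guess by $B$. The owners of the rows of $A$ then check
the guess. If it is wrong, the block is halved.

\medskip
\noindent{\bf protocol} \emph{SPLIT-MAT}$(A,B)$

\noindent\emph{Input}: Boolean $n\times n$ matrices $A$ and $B$, with
their $i$-th rows at node $i$.

\noindent\emph{Output}: The Boolean product $C=AB$, with its $i$-th row
at node $i$.

\smallskip
\noindent
Transpose $A$, so that node $k$ also knows the $k$-th column of $A$ and
hence the matrix $A_{\{k\}}$. Set $C$ to the zero matrix, and let the
list consist of the single block $[n]$. While the list $K_1,\dots,K_t$
is nonempty, perform the following phase.

\begin{enumerate}
\item By a fixed rule, the nodes are split into $t$ disjoint teams of
  size at least $\lfloor n/t\rfloor$, and in each team the indices
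  $j\in[n]$ are dealt out as evenly as possible. Let $v(b,j)$ be the
  member of team $b$ that gets the index $j$.
\item For all $k,i\in[n]$, node $k$ sends the $i$-th piece of
  $H_t(A_{\{k\}})$ to node $i$.
\item For all $i\in[n]$ and $b\in[t]$, node $i$ adds modulo~2 the
  pieces received from the nodes $k\in K_b$, and sends the sum to every
  member of team $b$. Each member concatenates the $n$ sums, and sets
  $X_b$ to the matrix in $\mathcal{F}_t$ with this fingerprint, or to
  the zero matrix if there is none.
\item For all $k,j\in[n]$ and $b\in[t]$, node $k$ sends $B_{kj}$ to
  $v(b,j)$. Now $v(b,j)$ knows both $X_b$ and the $j$-th column of $B$.
\item For all $i,j\in[n]$ and $b\in[t]$, node $v(b,j)$ sends the bits
  $(X_b)_{ij}$ and $(X_bB)_{ij}$ to node $i$.
\item For all $i\in[n]$ and $b\in[t]$, node $i$ tells every node
  whether the $i$-th rows of $X_b$ and $A_{K_b}$ are equal. If all $n$
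  answers for $b$ are positive, then $K_b$ is \emph{accepted}: it leaves
  the list, and each node $i$ ORs the $i$-th row of $X_bB$ into its row
  of $C$. Otherwise, $K_b$ is \emph{rejected}: it is replaced by two
  blocks, formed by its $\lceil|K_b|/2\rceil$ smallest elements and by
  the remaining ones.
\end{enumerate}

We first analyze a single phase, and then the whole run.

\begin{lemma}\label{lem: phase}
A phase that starts with $t$ disjoint blocks takes $O(t)$ rounds. It
accepts every block $K_b$ with $\mu(A_{K_b})\le nt$, and in particular
every one-element block.
\end{lemma}
\begin{proof}
Since $t\le n$, a team has at least $\lfloor n/t\rfloor\ge n/(2t)$
members. So each node belongs to one team and gets at most $2t$
indices. Therefore, the number of bits sent from any given node to any
other is at most $8tL$ in each of Steps 2 and 3, $2t$ in Step~4, $4t$
in Step~5, and $t$ in Step~6. Sending them over the direct link takes
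$O(t)$ rounds.

By linearity, the string assembled by team $b$ in Step~3 is
\[
\bigoplus_{k\in K_b}H_t(A_{\{k\}})=H_t(A_{K_b}).
\]
If $\mu(A_{K_b})\le nt$, then $X_b=A_{K_b}$ by Lemma~\ref{lem: finger},
and $K_b$ is accepted. If $|K_b|=1$, then every tree edge costs at most
$1$, so $\mu(A_{K_b})<n\le nt$.
\qed
\end{proof}

Thus, only blocks with at least two elements are halved. By induction,
every phase starts with disjoint nonempty sets, and
Lemma~\ref{lem: phase} applies to it.

\begin{lemma}\label{lem: run}
The protocol SPLIT-MAT$(A,B)$ computes the Boolean product $AB$ in
$O(1+\sqrt{\mu(A)/n}\,\log n)$ rounds.
\end{lemma}
\begin{proof}
After $r$ phases, every block on the list has at most $2^{L-r}$
elements. One-element blocks are accepted, so the list is empty after
at most $L+1$ phases. At that point the accepted blocks partition
$[n]$. A block $K_b$ is accepted only if $X_b=A_{K_b}$, and then it
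contributes $A_{K_b}B$ to $C$. Hence, $C=AB$.

To bound the number of blocks, fix an MST of the rows of $A$. Let $w_k$
be the number of its edges that join rows differing in column $k$, so
that $\mu(A)=\sum_{k\in[n]}w_k$. Using the same tree for $A_K$ shows
that $\mu(A_K)\le\sum_{k\in K}w_k$. Suppose that a phase rejects $f$ of
its $t$ blocks. The rejected blocks $K$ are disjoint, and each of them
has $\mu(A_K)>nt$ by Lemma~\ref{lem: phase}. Since $f\le t$, we get
\[
f^2n\;\le\;f\cdot nt\;\le\sum_{K\ \mathrm{rejected}}\mu(A_K)
\;\le\;\sum_{k\in[n]}w_k\;=\;\mu(A).
\]
So the next phase has $2f\le 2\sqrt{\mu(A)/n}$ blocks. By
Lemma~\ref{lem: phase}, the first phase takes $O(1)$ rounds, and each
of the at most $L$ later ones takes $O(\sqrt{\mu(A)/n})$ rounds.
\qed
\end{proof}

\begin{theorem}\label{theo: main}
Consider the congested clique with $n$ nodes and unlimited local
computation, where node $i$ is given the $i$-th rows of $n\times n$
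Boolean matrices $A$ and $B$. Let $M=\min\{\mu(A),\mu(B^{\top})\}$.
There is a deterministic protocol that, without knowing $M$, delivers
the $i$-th row of the Boolean product $AB$ to node $i$, for all
$i\in[n]$, within
\[
O\left(1+\sqrt{M/n}\,\log n\right)
=\tilde{O}\left(\sqrt{M/n+1}\right)
\]
rounds.
\end{theorem}
\begin{proof}
Transpose $A$ and $B$. Then run \emph{SPLIT-MAT}$(A,B)$ in the odd
rounds and \emph{SPLIT-MAT}$(B^{\top},A^{\top})$ in the even rounds,
until one of the runs ends. All nodes notice this at the same time,
since they know both lists. By Lemma~\ref{lem: run}, it happens within
the stated number of rounds. If the second run ends first, then one
more round transposes its output $B^{\top}A^{\top}=(AB)^{\top}$.
\qed
\end{proof}

\section{Final Remarks}

The same protocol computes the arithmetic product of two 0--1 matrices
within the same bound. It suffices to send integer inner products,
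which have $O(\log n)$ bits, in Step~5, and to replace OR by addition
in Step~6.

Theorem~\ref{theo: main}, like Theorem~3 of \cite{Lin24}, concerns only
the number of rounds. In a closing remark, Lingas also observes that
his protocol does $\tilde{O}(n(n+M))$ total local work with high
probability, under an assumption on the work done by Lenzen's routing.
We claim no such bound, since our nodes find and invert the maps $H_t$
by exhaustive search. Nor do we claim that the square root is the best
possible dependence on $M/n$.

\end{document}
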